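# Community Detection from Coarse Measurements of a General Block Model: Coarsening Makes the Kesten–Stigum Threshold Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the communities of a sparse graph can be detected from edge counts between disjoint groups of nodes that are chosen without knowledge of the communities. The fine graph is a stochastic block model on $n$ nodes, with an arbitrary connectivity matrix of expected degree $d$ and normalized second eigenvalue $\theta$. There are $m$ groups, of possibly unequal sizes, the smallest size being $r$. Suppose that $r$ exceeds an absolute constant and that every community holds at least a fraction $1/(2r+2)$ of the nodes. We prove that weak recovery is possible in polynomial time if $(m/n)d\theta^2>1$, and is impossible by any method otherwise. The fraction $1/(2r+2)$ cannot be lowered to $1/(2r+3)$: for $K$ symmetric communities and groups of size $r$, this threshold is exact if and only if $K\le 2r+2$. A bounded amount of coarsening therefore removes the gap between the information-theoretic and Kesten–Stigum thresholds in every sparse block model.

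## 1 Introduction

Networks are often observed at a lower resolution than the one at which their communities are defined. An electrode records a population of neurons, and communication data are released as totals between districts. Ghoroghchian, Dasarathy and Draper (2021) modeled this by drawing a graph $W$ from the symmetric stochastic block model (SBM) and observing only $\tilde W=BWB^\top$, where each row of $B$ selects a group of nodes. They asked how the graph structure and the number and type of measurements determine whether recovery is possible.

Their sufficient conditions assume that all groups have the same size, and that each group is divided equally among the communities it meets. The second assumption ties the instrument to the unknown communities. For mixed groups, their analysis also binarizes the edge weights. They left the removal of these restrictions open.

We consider an instrument placed with no knowledge of the communities, on a graph of bounded expected degree. Exact recovery is then unavailable, and the question is whether anything about the communities survives the measurement. Even for fully observed graphs, an explicit threshold for this question is known only in special models. The coarse graph, with its mixed memberships, might be expected to be harder still. We show that it has an explicit threshold for every connectivity matrix.

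**Contributions**:

- We find the exact weak recovery threshold for coarse measurements of a general SBM, including the critical point, once the groups are large enough. No homogeneity, balance or overlap constraint is imposed, and the converse applies to the full weighted graph.
- We identify how much coarsening is needed. Beyond an absolute constant, a group should contain on average about half a node of the smallest community. For $K$ symmetric communities the exact condition is $K\le 2r+2$, at every degree.
- The converse rests on a new bound for belief propagation, which is uniform in the number of communities, the degree and the connectivity matrix.

**Related Work**: Decelle et al. (2011) predicted that the Kesten–Stigum (KS) threshold $d\theta^2=1$ governs efficient recovery in a fully observed SBM. It is achievable in general (Abbe and Sandon, 2018), and also with mixed memberships (Hopkins and Steurer, 2017). It is information-theoretically exact for two symmetric communities (Mossel et al., 2015), and for three or four at large degree (Mossel, Sly and Sohn, 2023, building on Sly, 2011). Recent preprints cover all degrees for three communities and for the ferromagnetic four-state tree (OpenAI, 2026a,b). It can be beaten when there are many communities (Banks et al., 2016; Abbe and Sandon, 2018) or one small community (Lelarge and Miolane, 2019).

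Expansions around the uninformative fixed point predict that the order of the transition is decided by a third moment of the prior (Lesieur et al., 2017; Ricci-Tersenghi et al., 2019). Applied to our model, they suggest the value $2r+2$. Such expansions cannot exclude a distant fixed point, and doing so is our main task.

Gandica et al. (2020) study node aggregation empirically. Davison and Ward (2026a,b) treat exact recovery from the one-sided measurement $BW$, in which every node keeps its own record.

## 2 Model

Fix $K\ge2$, a positive probability vector $\pi$ on $[K]$, and a symmetric nonnegative $K\times K$ matrix $Q$. Each fine node $u\in[n]$ has an independent label $\sigma_u\sim\pi$. Given the labels, the edges $W_{uv}$ are independent $\mathrm{Bernoulli}(Q_{\sigma_u\sigma_v}/n)$. As is standard, we assume $\sum_cQ_{bc}\pi_c=d>0$ for all $b$, since otherwise the degrees alone are informative.

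Let $H$ be the $(K-1)$-dimensional Euclidean space of mean-zero functions in $L^2(\pi)$. The Markov operator $Q\,\mathrm{diag}(\pi)/d$ restricts to a self-adjoint operator $\Theta$ on $H$. Its operator norm is denoted by $\theta\le1$.

**Definition 1.** An *oblivious* measurement matrix $B\in\{0,1\}^{m\times n}$ has as rows the indicators of disjoint deterministic sets $V_1,\dots,V_m$, called *c-nodes*. The *coverage sizes* $r_i=|V_i|$ lie in a fixed finite set $\mathcal R$ of positive integers. Each $\rho\in\mathcal R$ occurs $(\mu_\rho+o(1))n$ times, with $\mu_\rho>0$. We write $r=\min\mathcal R$, and call $B$ *$r$-homogeneous* if $\mathcal R=\{r\}$.

The observer knows the parameters and $B$, and sees $\tilde W=BWB^\top$. The *profile* $\phi_i\in\mathbb Z^K$ counts the members of each community in $V_i$. The signal-to-noise ratio is
$$\lambda=\mu d\theta^2,\qquad \mu=\sum_\rho\mu_\rho=\lim \frac mn .$$

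**Definition 2.** The correlation of a possibly randomized estimator $\hat y(\tilde W)\in[-1,1]^m$ is $\mathbb E\big|\frac1m\sum_i\hat y_i(\phi_i-r_i\pi)\big|$. *Weak recovery is possible* if some estimator has correlation bounded away from zero as $n\to\infty$. It is *impossible* if the correlation of every estimator tends to zero.

In words, weak recovery selects a set of c-nodes in which some community is over-represented.

We standardize the profiles by setting
$$\xi_b=\frac{\mathbf 1_b}{\pi_b}-1\in H,\qquad x_i=\frac1{\sqrt{r_i}}\sum_{u\in V_i}\xi_{\sigma_u}.$$
Since $x_i(b)=(\phi_{ib}-r_i\pi_b)/(\pi_b\sqrt{r_i})$, replacing $\phi_i-r_i\pi$ by $x_i$ in Definition 2 gives the same notions. Let $\mathsf P_\rho$ be the law of $x_i$ when $r_i=\rho$.

**Lemma 1.** *The $x_i$ are independent and centered, with identity covariance. Given them, the entries $(\tilde W_{ij})_{i\le j}$ are independent sums of independent Bernoulli variables, and for $i\ne j$,*
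$$\mathbb E[\tilde W_{ij}\mid x]=\frac{d\,r_ir_j}{n}\Big(1+\frac{\langle x_i,\Theta x_j\rangle}{\sqrt{r_ir_j}}\Big).\tag{1}$$

*Proof.* For $e\in H$ we have $\langle\xi_b,e\rangle=e(b)$. This gives the mean, the covariance, and the identity $Q_{bc}=d(1+\langle\xi_b,\Theta\xi_c\rangle)$. Summing over $V_i\times V_j$ gives (1). Distinct entries count disjoint sets of node pairs. ∎

## 3 Recovery under Oblivious Measurements

### 3.1 Main Results

**Theorem 1.** *There is an absolute constant $r_0$ with the following property. Let $W$ be any SBM as above, and let $B$ be oblivious with*
$$r\ge r_0,\qquad \pi_{\min}\ge\frac1{2r+2}.\tag{2}$$

*(a) If $\lambda\le1$, weak recovery from $\tilde W$ is impossible.*

*(b) If $\lambda>1$, weak recovery is possible in polynomial time. This part does not need (2).*

The constant $r_0$ does not depend on $K$, $\pi$, $Q$ or $\mathcal R$. We have not computed its value.

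The symmetric model (SSBM) has uniform $\pi$, with $Q_{bb}=\alpha$ and $Q_{bc}=\beta$ for $b\neq c$, where $\alpha,\beta>0$ and $\alpha\ne\beta$. In this case
$$\lambda=\mu\,\frac{(\alpha-\beta)^2}{K(\alpha+(K-1)\beta)}.$$

**Theorem 2.** *Let $W$ be an SSBM and let $B$ be $r$-homogeneous. If $K\ge2r+3$, there is $\lambda_*=\lambda_*(K,r,\alpha/\beta)<1$ such that weak recovery is possible whenever $\lambda>\lambda_*$.*

**Corollary 1.** *Fix $r\ge r_0$, $K\ge 2$ and any ratio $\alpha/\beta\neq1$. The weak recovery threshold of the $r$-homogeneously measured SSBM equals $\lambda=1$ if and only if $K\le2r+2$.*

We draw three observations from these results.

1. Under (2), the critical number of measurements is $m=n/(d\theta^2)$, whatever the coverage sizes. This is the KS condition for the subgraph induced on $m$ fine nodes.

2. Increasing the coverage can destroy recoverability. Take an SSBM with $K\ge5$, a small $\mu$, and $\lambda$ slightly below $1$. Recovery is possible with coverage $r\le(K-3)/2$. With the same number of measurements, it is impossible once $r\ge\max(r_0,K/2-1)$. For the community-aligned measurements of Ghoroghchian et al. (2021), larger coverage helps.

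3. Some condition of the form $r\ge r_0$ is necessary. For $r=1$ and $K=4$, the KS threshold can be beaten in disassortative models of small degree (Abbe and Sandon, 2018).

**Table 1.** Models for which the KS threshold is proved exact.

| Observation | Fine graph | Degree | Reference |
|---|---|---|---|
| Full | Symmetric, $K=2$ | All | Mossel et al. (2015) |
| Full | Symmetric, $K=3,4$ | Large | Mossel, Sly and Sohn (2023) |
| Full | Symmetric, $K=3$, or assortative $K=4$ | All | OpenAI (2026a,b), with the reduction to trees |
| Coarse, $r\ge r_0$ | Any $K$, $Q$ and $\pi$ with $\pi_{\min}\ge\frac1{2r+2}$ | All | Theorem 1 |

### 3.2 Proof Techniques

Theorem 1(a) is proved in two stages. Complete proofs of all statements are in the supplementary materials.

#### 3.2.1 Stage one: Reduction to a Poisson channel

Put $\ell_x(a)=1+\langle x,a\rangle$. Let $\nu$ be a finite, compactly supported measure on $H$ with $\int a\,d\nu=0$, such that $\ell_x\ge0$ on its support for every $x\in\operatorname{supp}\mathsf P_\rho$. Draw $x\sim\mathsf P_\rho$, and then a Poisson process $Y$ of intensity $\ell_x\nu$. Define
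$$L(Y)=\int\prod_{a\in Y}\ell_x(a)\,d\mathsf P_\rho(x),\qquad M(Y)=\frac1{L(Y)}\int x\prod_{a\in Y}\ell_x(a)\,d\mathsf P_\rho(x),$$
with $M=0$ when $L=0$. Then $M(Y)=\mathbb E[x\mid Y]$. Its law $\mathcal B_\rho(\nu)$ satisfies
$$\int\psi\,d\mathcal B_\rho(\nu)=\mathbb E_{Y\sim\mathrm{Poi}(\nu)}\big[L(Y)\psi(M(Y))\big].\tag{3}$$
For continuous $\psi$, the right side is weakly continuous in $\nu$ when the supports stay in a compact set.

A *fixed point* is a family $(M_\rho)_{\rho\in\mathcal R}$ of centered random vectors, with $M_\rho$ in the convex hull of $\operatorname{supp}\mathsf P_\rho$, such that
$$M_\rho\sim\mathcal B_\rho(\nu_\rho),\qquad\nu_\rho=\sum_{\rho'}d\mu_{\rho'}\,\rho\rho'\;\mathrm{Law}\Big(\frac{\Theta M_{\rho'}}{\sqrt{\rho\rho'}}\Big).\tag{4}$$

**Lemma 2.** *If zero is the only fixed point, weak recovery is impossible.*

This is the graph-to-tree argument of Mossel et al. (2015), adapted in Sec. A.

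#### 3.2.2 Stage two: A dimension-free bound on fixed points

**Proposition 1.** *There are absolute constants $C,r_1$ such that the following holds when $r\ge r_1$, $\pi_{\min}\ge1/(2r+2)$ and $\lambda\le1$. For every fixed point, $g=\max_\rho\sup_{|e|=1}\mathbb E\langle e,M_\rho\rangle^2$ satisfies*
$$g\le\tanh g+Cr^{-1/4}g^3 .$$

Since $g\in[0,1]$ and $\tanh g\le g-g^3/5$ on that interval, $g=0$ as soon as $Cr^{-1/4}<1/5$. With Lemma 2, this proves Theorem 1(a).

A scalar example explains the hyperbolic tangent. Let $x$ be a standardized $\mathrm{Poisson}(1/2)$ count, and let $Y=\sqrt g\,x+Z$ with $Z$ standard normal. The identity $\mathbb E[xF(x)]=\mathbb E[F(x+\sqrt2)-F(x)]/\sqrt2$ and a Gaussian change of measure give
$$\mathbb E[x\mid Y]=\mathbb E[T\mid Y],\qquad T=\big(e^{\sqrt{2g}Z-g}-1\big)/\sqrt2 .$$
Here $T$ is independent of $x$ and has variance $(e^{2g}-1)/2$. Hence
$$\mathbb E\big[\mathbb E[x\mid Y]^2\big]\le\min_\omega\mathbb E(\omega x+(1-\omega)T)^2=\tanh g.$$
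This is a bound of the type of Bobrovsky and Zakai (1976). Related exponential recursions appear for a single hidden community (Hajek et al., 2018).

In the coarse graph, we shift $x$ by resampling fine labels inside a c-node. The available margin is only of order $g^3$, so the bound must be exact through order $g^2$. Two corrections achieve this in Sec. B. We extrapolate between resampling one label and resampling two, and we add a control variate that cancels the leading non-Gaussian effect of the channel.

Theorem 1(b) uses weighted self-avoiding walks, following Hopkins and Steurer (2017); see Sec. C. Theorem 2 uses an interpolation in the style of Guerra (2003), with the pinning method of Montanari (2008) and Coja-Oghlan et al. (2018). In assortative models the interpolation error has no definite sign, and Sec. D controls it through the fixed point equation.

## 4 Conclusion and Future Work

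Once the groups are large enough, weak recovery from oblivious coarse measurements has the explicit threshold $(m/n)d\theta^2=1$ in every sparse block model, and this threshold is attained efficiently. For symmetric models and $r\ge r_0$, the required group size is exactly $r\ge K/2-1$.

Our converse does not cover $r<r_0$, and it would be interesting to know whether $r_0=2$ suffices. Overlapping measurements, and coverage sizes that grow with $n$, are also left open.

---

# Supplementary Materials

## A Proof of Lemma 2

Consider a branching process whose vertices carry a visible size and a hidden vector. A root of size $\rho$ has its vector drawn from $\mathsf P_\rho$. The children of size $\rho'$ of a vertex $(\rho,x)$ form a Poisson process of intensity
$$d\mu_{\rho'}\rho\rho'\big(1+\langle x,\Theta x'\rangle/\sqrt{\rho\rho'}\big)\,\mathsf P_{\rho'}(dx').$$

Let $M^{(h)}_\rho$ be the conditional mean of the root vector given the tree, the sizes, and all vectors at depth at least $h$. It depends only on the first $h$ generations. As a bounded reverse martingale, it converges to some $M_\rho$.

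Given $x$, the data in the subtree of a child of size $\rho'$ have density $\ell_x(\Theta M'/\sqrt{\rho\rho'})$ with respect to their unconditional law. Here $M'\sim M_{\rho'}^{(h-1)}$ is the estimate of the child's vector from that subtree. So $M^{(h)}$ is obtained from $M^{(h-1)}$ by the map in (4). By continuity of (3), the limit is a fixed point, and is therefore zero.

Now choose distinct c-nodes $i,j$ uniformly at random. By (1) and Poisson approximation, the depth-$h$ neighborhood of $i$, with its sizes and vectors, converges in total variation to that of the branching process. With probability $1-o(1)$ it contains no cycle, loop or multiple edge, and it avoids $j$.

Reveal $\tilde W$ and all vectors at distance at least $h$ from $i$. Up to normalization and a factor $1+o(1)$, the posterior of the remaining vectors is the tree posterior multiplied by one non-edge factor for each unrevealed $u$:
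$$\exp\Big(-d\sqrt{r_u}\,\Big\langle x_u,\ \Theta\,\frac1n\sum_{v\text{ revealed}}\sqrt{r_v}\,x_v\Big\rangle\Big).$$
The number of these factors is bounded in probability. By the law of large numbers, each tends to $1$ uniformly in $x_u$. Thus
$$\limsup_n\mathbb E\big|\mathbb E[x_i\mid\tilde W,i,j,x_j]\big|\le\max_\rho\mathbb E|M_\rho^{(h)}|\xrightarrow{h\to\infty}0 .$$
For any estimator, it follows that $\mathbb E|\frac1m\sum_u\hat y_ux_u|^2=\mathbb E[\hat y_i\hat y_j\langle x_i,x_j\rangle]+o(1)\to0$. ∎

## B Proof of Proposition 1

In this section $C$ denotes absolute constants, $C_k$ depends only on $k$, and $r$ exceeds an absolute constant. Tensors carry the Hilbert–Schmidt norm $\|\cdot\|$, and $\|\cdot\|_k$ is the $L^k$ norm. The vector $e\in H$ is always a unit vector.

Fix $\rho\in\mathcal R$, write $\nu=\nu_\rho$, and let $(x,Y)$ be the corresponding channel. Put $z_b=\xi_b/\sqrt\rho$, so that $x=z_{\sigma_1}+\dots+z_{\sigma_\rho}$.

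The assumption on $\pi$ gives $K\le2r+2$ and $|\xi_b|^2=1/\pi_b-1\le3r$. Hence $|z_b|\le\sqrt3$ and $|x|\le\sqrt{3\rho r}\le2\rho$, and $|a|\le\sqrt3$ on $\operatorname{supp}\nu$. Rosenthal's inequality, followed by Minkowski's inequality over coordinates, gives
$$\|\langle e,x\rangle\|_k\le C_k,\qquad\big\||x|\big\|_k\le C_k\sqrt r.\tag{5}$$
The same bounds hold for conditional expectations of $x$.

Let $w_k=\max_{\rho'}\sup_e|\mathbb E\langle e,M_{\rho'}\rangle^k|$, so that $w_2=g$. For $k\ge2$ we have $\mu d\theta^k\le1$, so (4) gives
$$\Big|\int\langle e,a\rangle^kd\nu\Big|\le r^{2-k}w_k,\qquad\int|a|^kd\nu\le(\rho r)^{1-k/2}\max_{\rho'}\mathbb E|M_{\rho'}|^k.\tag{6}$$
In particular $S=\int aa^\top d\nu\preceq gI$. Therefore every $k$-linear form $t$ satisfies
$$\int t(a_1,\dots,a_k)^2\,d\nu^k\le g^k\|t\|^2.\tag{7}$$

### B.1 Strongly informative points are rare

Let $A_x=\{a:|\langle x,a\rangle|\le\rho^{-1/4}\}$ and $\varepsilon=\mathbb E\,\nu(A_x^c)$. On $A_x$ we have $1/2\le\ell_x\le2$. Writing $s=\langle x,a\rangle$, we also have, for every $a$,
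$$\mathbf 1_{A_x}(a)/\ell_x(a)\le1-s+2s^2,\tag{8}$$
where the left side is read as zero off $A_x$.

**Lemma 3.** $\varepsilon\le C\rho^{-4}g^3$.

*Proof.* We first bound $y=\max_{\rho'}\mathbb E|M_{\rho'}|^8$. Give the points of $Y$ independent uniform arrival times in $[0,1]$. Let $Y_\tau$ consist of those that arrive by time $\tau$, and put $N=M(Y_\tau)=\mathbb E[x\mid Y_\tau]$. Given $Y_\tau$, a point $a$ arrives at rate $\ell_N(a)\nu(da)$. It moves $N$ by a vector $\Gamma$ that satisfies
$$\ell_N(a)\Gamma=\mathbb E[(x-N)\ell_x(a)\mid Y_\tau]=\mathbb E[(x-N)\langle x,a\rangle\mid Y_\tau].$$
In particular $\int\ell_N\Gamma\,d\nu=0$. We claim that, for each $a$,
$$\mathbb E\big[(\ell_N+\ell_N^4)|\Gamma|^8\big]\le Cr^4|a|^8.\tag{9}$$

On the event $\ell_N\ge1/2$, the integrand is at most $C|\ell_N\Gamma|^8$, and Jensen's inequality and (5) give the bound. The event $\ell_N<1/2$ has probability at most $C|a|^{16}$ by (5). On it, Jensen's inequality for the updated posterior bounds the integrand by $2\,\mathbb E[\ell_x(a)|x-N|^8\mid Y_\tau]$. Cauchy–Schwarz and (5) then complete the proof of (9).

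We have
$$|N+\Gamma|^8-|N|^8\le8|N|^6\langle N,\Gamma\rangle+C(|N|^6|\Gamma|^2+|\Gamma|^8).$$
Integrate this against the arrival rate and over $\tau\in[0,1]$. The linear term vanishes. Using Hölder's inequality, $\mathbb E|N|^8\le y$, (9) and (6), we get
$$\mathbb E|M_\rho|^8\le Cy^{3/4}r\int|a|^2d\nu+Cr^4\int|a|^8d\nu\le Cy^{3/4}r^2g+Cr^{-2}y.$$
This holds for every $\rho$, so $y\le Cr^8g^4$.

Markov's inequality and (5) give $\varepsilon\le C_k\rho^{k/4}\int|a|^kd\nu$. With $k=8$, the bound on $y$ and (6) yield $\varepsilon\le C\rho^4g^4$. With $k=120$, (5) and (6) yield $\varepsilon\le C\rho^{-28}$. The geometric mean of these bounds, with weights $3/4$ and $1/4$, proves the lemma. ∎

### B.2 Integration by parts inside a c-node

Draw independently two labels $b,c\sim\pi$ and a uniform ordered pair of distinct positions $i,j\in[\rho]$. Set
$$y_1=-z_{\sigma_i},\qquad y_2=z_c-z_{\sigma_i}-z_{\sigma_j}.$$
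Adding $z_b+y_1$ to $x$ resamples one label, and adding $z_b+y_2$ resamples two. Define an $H$-valued measure $\mathsf c_x$ by
$$\int\Psi(\Delta)\,\mathsf c_x(d\Delta)=\rho\,\mathbb E\big[z_b\big(2\Psi(z_b+y_1)-\Psi(z_b+y_2)\big)\,\big|\,x\big].$$
Its total variation is at most $6\rho$. On its finite support, $|\Delta|\le7$ and $x+\Delta\in\operatorname{supp}\mathsf P_\rho$. For $l=1,2$, the pair $(z_b,x+z_b+y_l)$ has the law of $(z_{\sigma_1},x)$. Therefore
$$\mathbb E[x\Psi(x)]=\mathbb E\int\Psi(x+\Delta)\,\mathsf c_x(d\Delta).\tag{10}$$

Define the following symmetric tensors, which extend linearly to all $e\in H$:
$$t_k[e]=\int\Delta^{\otimes k}\langle e,\mathsf c_x(d\Delta)\rangle,\qquad\kappa_k[e]=\rho\,\mathbb E\big[\langle e,z_b\rangle z_b^{\otimes k}\big].$$

**Lemma 4.** *For every $x$, we have $t_0=0$, $t_1[e]=e$, $t_2=\kappa_2$ and $\|t_k[e]\|\le C^k$. Moreover, for $k\ge 1$,*
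$$\|\kappa_2[e]\|^2\le2,\qquad\|\kappa_k[e]\|^2\le(2+2/r)^{k-1},\qquad\mathbb E\|t_k[e]-\kappa_k[e]\|^2\le C^k/r.$$

*Proof.* We have $\kappa_k[e]=\rho^{(1-k)/2}\sum_b\pi_be(b)\xi_b^{\otimes k}$, so $\kappa_0=0$ and $\kappa_1[e]=e$. The $\xi_b$ are the projections onto $H$ of the orthogonal vectors $\mathbf 1_b/\pi_b$, whose squared norms are $1/\pi_b$. Hence
$$\|\kappa_k[e]\|^2\le\rho^{1-k}\sum_b\pi_b^{2-k}e(b)^2\le(r\pi_{\min})^{1-k}\le(2+2/r)^{k-1}.$$
For $k=2$, the formula $\langle\xi_b,\xi_c\rangle=\mathbf 1_{b=c}/\pi_b-1$ gives the exact value
$$\|\kappa_2[e]\|^2=\frac1\rho\sum_b\pi_be(b)^2\Big(\frac1{\pi_b}-2\Big)\le2.$$
This is the step that uses the precise constant $2r+2$.

Expand $(z_b+y_l)^{\otimes k}$ into $2^k$ terms, and recall that $b$ is independent of $(x,y_l)$. Up to the order of its factors, a term with $p$ copies of $y_l$ contributes
$$\kappa_{k-p}[e]\otimes\mathbb E\big[2y_1^{\otimes p}-y_2^{\otimes p}\mid x\big]$$
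to $t_k[e]$. The term with $p=0$ is $\kappa_k[e]$. The terms with $p=1$ vanish because $\mathbb E[y_l\mid x]=-lx/\rho$. The term with $p=k$ vanishes because $\kappa_0=0$. This proves the three identities, and $|y_l|\le C$ gives $\|t_k[e]\|\le C^k$.

For $p\ge2$, let $y_l'$ be an independent copy of $y_l$ given the labels $\sigma$. Then
$$\mathbb E\big\|\mathbb E[y_l^{\otimes p}\mid x]\big\|^2=\mathbb E\langle y_l,y_l'\rangle^p\le C^p\,\mathbb E\langle y_l,y_l'\rangle^2\le C^p/r.$$
To see the last step, note that the two copies share a position with probability at most $4/\rho$. Otherwise they are independent, each with covariance at most $3I/\rho$, which contributes at most $9K/\rho^2$. Summing the terms proves the last bound. ∎

Next we turn shifts of $x$ into likelihood ratios. Let $u(a)=a\mathbf 1_{A_x}(a)/\ell_x(a)$, and set
$$\mathcal E_\Delta=\exp\Big(-\int_{A_x}\langle\Delta,a\rangle\,d\nu\Big)\prod_{a\in Y}\big(1+\langle\Delta,u(a)\rangle\big),\qquad T=\int\mathcal E_\Delta\,\mathsf c_x(d\Delta).$$
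Given $x$, the density $\mathcal E_\Delta$ changes the intensity of $Y$ to $\ell_{x+\Delta}\nu$ on $A_x$ and leaves it unchanged elsewhere. The resulting law is within $C\nu(A_x^c)$ of $\mathrm{Poi}(\ell_{x+\Delta}\nu)$ in total variation. By (10), every bounded $H$-valued function $F(Y)$ therefore satisfies
$$\big|\mathbb E\langle x,F\rangle-\mathbb E\langle T,F\rangle\big|\le C\rho\,\varepsilon\sup|F|.\tag{11}$$

Write $\mathbb E_x$ for expectation given $x$. Let $D_aF$ be the change in $F$ when the point $a$ is added to $Y$, and let $D^k_{\mathbf a}=D_{a_1}\cdots D_{a_k}$. We use the Fock space isometry and the Poincaré inequality for square-integrable Poisson functionals (Last and Penrose, 2011):
$$\mathbb E_x[FF']=\sum_{k\ge0}\frac1{k!}\int\mathbb E_x[D^k_{\mathbf a}F]\;\mathbb E_x[D^k_{\mathbf a}F']\prod_{j=1}^k\ell_x(a_j)\,d\nu^k,\tag{12}$$
$$\operatorname{Var}_xF\le\int\mathbb E_x\big[(D_aF)^2\big]\,\ell_x(a)\,d\nu.\tag{13}$$
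Since $D_a\mathcal E_\Delta=\langle\Delta,u(a)\rangle\mathcal E_\Delta$ and $\mathbb E_x\mathcal E_\Delta=1$, we have
$$\mathbb E_xD^k_{\mathbf a}\langle e,T\rangle=t_k[e]\big(u(a_1),\dots,u(a_k)\big).\tag{14}$$

From now on $f=\langle e,M(Y)\rangle$. Note that $|f|\le2\rho$.

### B.3 Third and fourth moments

**Lemma 5.** *We have $w_4\le Cg^2$ and $w_3\le Cg^2$. Consequently, for unit vectors $e,e',e''$,*
$$S':=\int|a|^2aa^\top d\nu\preceq\frac{Cg^2}rI,\qquad\Big|\int\langle e,a\rangle\langle e',a\rangle\langle e'',a\rangle\,d\nu\Big|\le\frac{Cg^2}r.\tag{15}$$

*Proof. Fourth moment.* Put $v=\max(g,\sqrt{w_4}/r)$. It suffices to prove $w_4\le Cv^2$, because the term $Cw_4/r^2$ can be absorbed. By (5) we have $w_4\le C$, so we may assume that $v$ is below a small absolute constant.

By (6) and Minkowski's inequality, every linear map $R$ from $H$ to a Euclidean space satisfies
$$\int|Ra|^2d\nu\le v\|R\|^2,\qquad\int|Ra|^4d\nu\le v^2\|R\|^4.$$

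Let $T_j=\int\Delta^{\otimes j}\mathcal E_\Delta\langle e,\mathsf c_x(d\Delta)\rangle$, so that $T_0=\langle e,T\rangle$. Put $N_j=(\mathbb E_x\|T_j\|^4)^{1/4}$. The tensor $D_aT_j$ is the contraction of $T_{j+1}$ with $u(a)$, and $D_a\|T_j\|^2=2\langle T_j,D_aT_j\rangle+\|D_aT_j\|^2$. Applying (13) to $\|T_j\|^2$ gives
$$N_j^4\le(\mathbb E_x\|T_j\|^2)^2+CvN_j^2N_{j+1}^2+Cv^2N_{j+1}^4.$$
Hence
$$N_j\le C(\mathbb E_x\|T_j\|^2)^{1/2}+C\sqrt v\,N_{j+1}.\tag{16}$$

By (12) and (7), $\mathbb E_x\|T_j\|^2\le\sum_k(2g)^k\|t_{j+k}[e]\|^2/k!$. By Lemma 4, this is at most $Cg$ for $j=0$ and at most $C^j$ for $j\ge1$. Also, $7^{-j}N_j$ is bounded in $j$, since $|\Delta|\le7$. Iterating (16) therefore gives $N_0\le C\sqrt v$ for every $x$.

Now apply (11) with $F=f^3e$, and use Lemma 3:
$$\mathbb Ef^4=\mathbb E[\langle e,x\rangle f^3]\le C\sqrt v\,(\mathbb Ef^4)^{3/4}+Cg^3.$$
Thus $w_4\le Cv^2$, and so $w_4\le Cg^2$. Cauchy–Schwarz in each coordinate and (6) give $\langle e,S'e\rangle\le Kw_4/r^2$. This is the first bound in (15).

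*Third moment.* Let $Z=\sum_{a\in Y}\langle e,a\rangle$ and $s_e=\langle e,Se\rangle$. Given $x$, the cumulants of $Z$ are $\gamma_j=\int\langle e,a\rangle^j\ell_x\,d\nu$. In particular,
$$\gamma_1=\langle x,Se\rangle,\qquad\gamma_2=s_e+\Big\langle x,\int a\langle e,a\rangle^2d\nu\Big\rangle.$$
The last integral has norm at most $\sqrt{gw_4}/r$. So $\|\gamma_1\|_4\le Cg$, $\|\gamma_2\|_2\le Cg$ and $\mathbb E\gamma_4\le Cg^2$. It follows that
$$\mathbb EZ^2\le s_e+g^2,\qquad\Big|\mathbb EZ^3-\int\langle e,a\rangle^3d\nu\Big|\le Cg^2,\qquad\mathbb EZ^4\le8\,\mathbb E[\gamma_1^4+\gamma_4+3\gamma_2^2]\le Cg^2.$$

We also have $\mathbb E[fZ]=\mathbb E[\langle e,x\rangle Z]=s_e$. Apply (11) with $F=fe$, and use $2T_0f\le T_0^2+f^2$. With (12), (14) and (8), this gives
$$\mathbb Ef^2\le\mathbb ET_0^2+Cg^3\le s_e+2\langle e,S'e\rangle+Cg^2\le s_e+Cg^2.$$
Hence $\mathbb E(f-Z)^2\le Cg^2$, and
$$|\mathbb Ef^3-\mathbb EZ^3|\le\|f-Z\|_2\,\|f^2+fZ+Z^2\|_2\le Cg^2.$$
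With (6) we obtain $w_3\le w_3/r+Cg^2$, so $w_3\le Cg^2$. The second bound in (15) follows from (6) by polarization. ∎

### B.4 Completing the proof

Let $\omega=\tanh g$, and define the control variate
$$U(Y)=\int a\,\langle e,a\rangle\,D_af\;d\nu(a).$$
It satisfies $|U|\le4\rho g$. We write
$$\mathbb Ef^2=\mathbb E[\langle e,x\rangle f]=\omega\,\mathbb E[\langle e,x\rangle f]+\mathbb E\langle x,U\rangle+\mathbb E\big\langle x,(1-\omega)fe-U\big\rangle.$$
In the last term, replace $x$ by $T$ using (11). Then restrict the integral defining $U$ to $A_x$ in both places. This changes $U$ by at most $C\rho\,\nu(A_x^c)$. Since $|x|\le2\rho$ and $\mathbb E_x|T|\le6\rho$, the total error is at most $C\rho^2\varepsilon\le Cg^3/r$.

Put $f_k(\mathbf a)=\mathbb E_xD^k_{\mathbf a}f$, which is symmetric in $\mathbf a$. The $k$-th such coefficient of $D_af$ is $f_{k+1}(\cdot,a)$. Expanding the terms that contain $T$ by (12) and (14), and symmetrizing, we obtain
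$$\mathbb Ef^2\le\sum_{k\ge0}\frac1{k!}\,\mathbb E\int_{A_x^k}p_kf_k\,d\nu^k+\frac{Cg^3}r.$$
Here $p_0=\omega\langle e,x\rangle$ and $p_1(a)=\langle e,a\rangle(\ell_x(a)-\omega)$. For $k\ge2$,
$$p_k(\mathbf a)=(1-\omega)\,t_k[e](\mathbf a)-\sum_{j=1}^k\langle e,a_j\rangle\,t_{k-1}[a_j](\mathbf a_{-j}),$$
where $\mathbf a_{-j}$ omits $a_j$.

Use $2p_kf_k\le f_k^2\prod_j\ell_x(a_j)+p_k^2/\prod_j\ell_x(a_j)$, and apply (12) to $f$. This gives
$$\mathbb Ef^2\le\sum_{k\ge0}\frac{J_k}{k!}+\frac{Cg^3}r,\qquad J_k=\mathbb E\int_{A_x^k}\frac{p_k^2}{\prod_j\ell_x(a_j)}\,d\nu^k.\tag{17}$$
Clearly $J_0=\omega^2$. We bound the other terms in turn.

*The term $k=1$.* Let $s=\langle x,a\rangle$. By (8), the function $\ell_x-2\omega+\omega^2(1-s+2s^2)$ dominates $(\ell_x-\omega)^2/\ell_x$ on $A_x$. It is at least $-2$ everywhere, and its mean over $x$ is $(1-\omega)^2+2\omega^2|a|^2$. Hence
$$J_1\le(1-\omega)^2g+2\omega^2\langle e,S'e\rangle+C\varepsilon\le(1-\omega)^2g+Cg^3/r.$$

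*The term $k=2$.* Write $\kappa=\kappa_2[e]$, viewed as a symmetric matrix. By Lemma 4,
$$p_2(a,a')=(1-\omega)\langle a,\kappa a'\rangle-\langle e,a+a'\rangle\langle a,a'\rangle,$$
which does not depend on $x$. By (8), (5) and $|a|,|a'|\le\sqrt3$,
$$\mathbb E\,\frac{\mathbf 1_{A_x}(a)\mathbf 1_{A_x}(a')}{\ell_x(a)\ell_x(a')}\le1+C(|a|^2+|a'|^2).$$
From (7), Lemma 4 and (15),
$$\iint\langle a,\kappa a'\rangle^2\le2g^2,\qquad\iint|a|^2\langle a,\kappa a'\rangle^2\le\frac{Cg^3}r,\qquad\iint\langle e,a\rangle^2\langle a,a'\rangle^2\le\frac{Cg^3}r.$$

These bounds control every part of $J_2$ except the cross term of $\iint p_2^2$, which equals $-4(1-\omega)\int\langle e,a\rangle\langle a,\kappa Sa\rangle\,d\nu$. The singular values of $\kappa S$ sum to at most $\sqrt K\,\|\kappa S\|\le C\sqrt r\,g$. Apply the second bound of (15) to each term of the singular value decomposition. The cross term is then at most $Cg^3/\sqrt r$ in absolute value. Thus
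$$J_2\le2(1-\omega)^2g^2+Cg^3/\sqrt r.$$

*The terms $k\ge3$.* By (7) and Lemma 4, the first part of $p_k$ has norm in $L^2(\mathsf P_\rho\otimes\nu^k)$ at most
$$(1-\omega)g^{k/2}\big((2+2/r)^{(k-1)/2}+C^kr^{-1/2}\big).$$
Each of the other $k$ parts has squared norm at most $C^kg^{k-1}\langle e,S'e\rangle\le C^kg^k/r$. On $A_x^k$, the denominator in $J_k$ is at least $(1-r^{-1/4})^k$. Therefore
$$J_k\le g^k\big((1-\omega)^22^{k-1}+C^kr^{-1/4}\big).$$

Substituting these bounds into (17), and using $g\le1$, gives
$$\mathbb Ef^2\le\omega^2+(1-\omega)^2\,\frac{e^{2g}-1}2+Cr^{-1/4}g^3.$$
Since $(e^{2g}-1)/2=\omega/(1-\omega)$, the first two terms sum to $\omega=\tanh g$. Maximizing over $e$ and $\rho$ proves Proposition 1. ∎

## C Proof of Theorem 1(b)

In this section constants may depend on the model. For $i\ne j$, put
$$Z_{ij}=\frac{\tilde W_{ij}-dr_ir_j/n}{\sqrt{r_ir_j}}.$$
By Lemma 1,
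$$\mathbb E[Z_{ij}\mid x]=\frac dn\langle x_i,\Theta x_j\rangle,\qquad\mathbb E[Z_{ij}^2\mid x]\le\frac dn\Big(1+\frac{\langle x_i,\Theta x_j\rangle}{\sqrt{r_ir_j}}+\frac Cn\Big).\tag{18}$$

Let $\lambda_n=md\theta^2/n$, and choose an even $h=O(\log n)$ with $\lambda_n^h\ge m$. Define a symmetric matrix with zero diagonal by
$$X_{ij}=m^{1-h}(d\theta/n)^{-h}\sum_P\prod_{uv\in P}Z_{uv},$$
where $P$ ranges over the self-avoiding paths of length $h$ from $i$ to $j$. Let $e$ be a unit eigenvector of $\Theta$ with eigenvalue $\pm\theta$, and put $y_i=\langle e,x_i\rangle$. Averaging over interior vertices gives $\mathbb E[X_{ij}y_iy_j]=1+o(1)$.

*Second moment.* Take two paths $P,P'$, and cut $P'$ at the vertices of $P$. Suppose that $k$ of the pieces are edges of $P$, and call the other $t$ pieces excursions. Then $P'$ has $h-k-t$ vertices outside $P$.

Condition on the vectors at $i$, at $j$ and at the ends of the excursions. These vertices split $P\cup P'$ into at most $3t+1$ segments, each wholly shared or wholly unshared. By (18), an unshared segment with $l$ edges contributes at most $C(d\theta/n)^l$ in absolute value. A shared segment contributes at most $C(d/n)^l$: bound its last factor by $Cd/n$ and average its interior vertices one at a time.

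Call the ordered list of excursion lengths and endpoint positions on $P$ the *shape* of the pair. There are at most $m^{2h-1-k-t}$ pairs of each shape. So one shape contributes at most $C^{t+1}m^{1-t}\lambda_n^{-k}$ to $\mathbb EX_{ij}^2$. The shapes are counted as follows.

- For $t=0$ there is one shape, and $k=h$.
- For $t=1$ the shared edges form an initial and a final segment of $P$, so there are at most $k+1$ shapes for each $k$.
- For each $t\ge2$ there are at most $(h+1)^{3t}$ shapes.

Summing gives $\mathbb EX_{ij}^2\le C$.

*Computation.* We use color coding (Alon et al., 1995). Color the c-nodes independently with $h+1$ colors. A given path has all colors distinct with probability $p=(h+1)!/(h+1)^{h+1}\ge e^{-h-1}$. The sum over such paths is computed by dynamic programming in time $2^h\mathrm{poly}(n)$. Divide it by $p$ and average over $\lceil1/p\rceil$ independent colorings. This preserves the mean, and multiplies each term of the second moment by a factor in $[0,2]$. The terms were bounded in absolute value, so both estimates hold for the resulting matrix, which we again call $X$.

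*Rounding.* By the Paley–Zygmund and Markov inequalities, with probability bounded below we have both $y^\top Xy\ge m^2/4$ and $\|X\|\le Cm$. Since $|y_i|\le C$, the eigenvalues of $X$ below $cm$ contribute at most $m^2/8$, for a small constant $c$. At most a constant number $C'$ of eigenvalues exceed $cm$. So one of the top $C'$ unit eigenvectors $v$ has $|\langle v,y\rangle|\ge c'\sqrt m$.

Choose one of the top $C'$ eigenvectors at random. Set to zero its entries larger than $A/\sqrt m$ in absolute value, which changes $\langle v,y\rangle$ by at most $C\sqrt m/A$. For a large constant $A$, multiplying the result by $\sqrt m/A$ gives an estimator in $[-1,1]^m$ that achieves weak recovery. ∎

## D Proof of Theorem 2

In this section constants depend only on $K$, $r$ and $\alpha/\beta$. We have $\Theta=\vartheta I$ with $\vartheta=(\alpha-\beta)/(\alpha+(K-1)\beta)$. Put $\eta=\vartheta/r$, so that $0<|\eta|<1$. Let $\mathcal X$ be the convex hull of $\operatorname{supp}\mathsf P_r$. Since $\alpha,\beta>0$, the function $1+\eta\langle y,y'\rangle$ is bounded away from zero on $\mathcal X^2$.

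Let $G_\tau$ be the graph on $[m]$ whose edges are conditionally independent with probabilities
$$\frac{\tau}{\eta^2m}\big(1+\eta\langle x_i,x_j\rangle\big).$$
By (1), $\mathbb P(\tilde W_{ij}\ge1\mid x)$ differs from this by $O(n^{-2})$ at $\tau=md\theta^2/n$. The relative entropy per pair is $O(n^{-3})$, so the two graphs can be coupled to agree with probability $1-o(1)$. Deleting edges at random lowers $\tau$. It therefore suffices to achieve weak recovery from $G_{\lambda_*}$ for some $\lambda_*<1$.

Let $F_m$ be $1/m$ times the relative entropy of the law of $G_1$ with respect to the Erdős–Rényi law with edge probability $1/(\eta^2m)$. The main step is to prove $\liminf F_m>0$. We use the function
$$\Lambda(s)=(1+s)\log(1+s)-s\ \ge\ s^2/2-s^3/6\qquad(s\ge-1).$$

### D.1 The interpolation

Fix a small $q>0$ and an orthonormal basis $(e_l)$ of $H$. Let $\zeta$ put mass $1/(2q)$ at each point $\pm qe_l$. It is symmetric, satisfies $\int aa^\top d\zeta=qI$, and is supported in $\eta\mathcal X$ for small $q$.

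For $\tau\in[0,1]$, let the observation $\mathcal O_\tau$ consist of:

- the graph $G_\tau$;
- processes $Y_i\sim\mathrm{Poi}((1-\tau)\ell_{x_i}\zeta)$, independent given $x$;
- the vectors of $U$ independent uniformly chosen *pinned* vertices, where $U$ is uniform on $\{0,\dots,\lfloor\sqrt m\rfloor-1\}$.

Pinning has the following effect. For fixed $k$, the posterior of $k$ uniformly random vertices is within $o(1)$ of the product of its marginals, in expected total variation. To see this, let $H_u$ be the conditional entropy of the vector of a random vertex when $u$ vertices are pinned. The conditional mutual information between this vector and $l$ other random ones is $H_u-H_{u+l}$. Its average over $u$ telescopes to $O(l/\sqrt m)$, and Pinsker's inequality applies.

Let $\mathcal F(\tau)$ be $1/m$ times the relative entropy of $\mathcal O_\tau$ with respect to the following reference law. The graph is Erdős–Rényi with edge probability $\tau/(\eta^2m)$, each $Y_i$ is $\mathrm{Poi}((1-\tau)\zeta)$, the pins keep their law, and all of these are independent. The pins change the relative entropy by $O(\sqrt m)$. Hence
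$$\mathcal F(1)=F_m+o(1),\qquad\mathcal F(0)=\mathbb E_{\mathrm{Poi}(\zeta)}\Lambda(L-1)+o(1).$$

For independent $x,x',x''\sim\mathsf P_r$, we have $\mathbb E\langle x,x'\rangle^2=K-1$ and $\mathbb E\langle x,x'\rangle^3=(K-1)\gamma$, where $\gamma=(K-2)/r>2$. Since $\zeta$ is symmetric, under $\mathrm{Poi}(\zeta)$ we have
$$\mathbb EL^2=\mathbb Ee^{q\langle x,x'\rangle},\qquad\mathbb EL^3=\mathbb Ee^{q(\langle x,x'\rangle+\langle x,x''\rangle+\langle x',x''\rangle)}.$$
Expanding in $q$ gives
$$\mathbb E(L-1)^2=(K-1)\Big(\frac{q^2}2+\frac{\gamma q^3}6\Big)+O(q^4),\qquad\mathbb E(L-1)^3=(K-1)q^3+O(q^4).$$
Therefore
$$\mathcal F(0)\ge(K-1)\Big(\frac{q^2}4+\frac{(\gamma-2)q^3}{12}\Big)-Cq^4-o(1).\tag{19}$$

To differentiate $\mathcal F$, give edges and points uniform arrival times. If an arrival has conditional rate $1+s$ times its reference rate, it adds relative entropy at $\Lambda(s)$ times the reference rate. Let $N_i=\mathbb E[x_i\mid\mathcal O_\tau]$ and $C_{ij}=\mathbb E[\langle x_i,x_j\rangle\mid\mathcal O_\tau]$. An absent edge $ij$ has $s=\eta C_{ij}+O(1/m)$, and a point $a$ at vertex $i$ has $s=\langle N_i,a\rangle$. Hence, uniformly in $\tau$,
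$$\mathcal F'(\tau)=\frac1{2\eta^2}\,\mathbb E\Lambda(\eta C_{12})-\mathbb E\int\Lambda(\langle N_1,a\rangle)\,d\zeta+o(1).\tag{20}$$

By pinning, $\mathbb E|C_{12}-\langle N_1,N_2\rangle|\to0$. Let $\hat\chi$ be the empirical law of $N_1,\dots,N_m$. For a probability measure $\chi$ on $\mathcal X$, put $R_k=\int y^{\otimes k}d\chi$ and
$$\mathcal G(\chi)=\frac1{2\eta^2}\iint\Lambda(\eta\langle y,y'\rangle)\,d\chi\,d\chi-\Big(\frac q2+Cq^3\Big)\operatorname{tr}R_2.$$
By symmetry of $\zeta$, (20) gives $\mathcal F'(\tau)\ge\mathbb E\,\mathcal G(\hat\chi)-o(1)$.

### D.2 The empirical law is a fixed point

Let $\nu[\chi]=\tau\eta^{-2}\,\mathrm{Law}_{y\sim\chi}(\eta y)+(1-\tau)\zeta$.

**Lemma 6.** *For fixed $q$ and $\tau$, every subsequential limit in law of $\hat\chi$ is almost surely centered and satisfies $\chi=\mathcal B_r(\nu[\chi])$.*

*Proof.* The mean of $\hat\chi$ is a conditional expectation of $\bar x=\frac1m\sum_ix_i$, which tends to zero. This proves centering.

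With probability $1-o(1)$, vertices $1$ and $2$ are neither pinned nor adjacent, and we disregard the complementary event. Let $\mathcal O'$ be the observation restricted to the other vertices. Put $N_j'=\mathbb E[x_j\mid\mathcal O']$ for $j\ge 3$, and let $\chi'$ be their empirical law. The pinning property also holds for $\mathcal O'$.

Let $\mathbb P^0$ be the law under which $(x,\mathcal O')$ is unchanged, while the edges and points at vertices $1,2$ are drawn independently from the reference law. The density of the true law with respect to $\mathbb P^0$ is
$$\exp\Big(-\frac\tau\eta\langle x_1+x_2,\bar x\rangle+O\Big(\frac{1+\#}m\Big)\Big)\prod_{i=1,2}\ \prod_{j\sim i}\big(1+\eta\langle x_i,x_j\rangle\big)\prod_{a\in Y_i}\ell_{x_i}(a),$$
where $\#$ counts these edges and points. This density lies between $C^{-1-\#}$ and $C^{1+\#}$, so it is uniformly integrable. Its exponential factor tends to $1$ in probability.

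Under $\mathbb P^0$, the neighbors of $1$ and $2$ are uniformly random vertices, and their number is bounded in probability. By pinning, their vectors and the vector of one further random vertex $j$ are asymptotically independent given $\mathcal O'$.

Let $Y_i'$ be $Y_i$ together with the points $\eta N_l'$ for $l\sim i$. The product above is affine in the vector of each neighbor. Bayes' rule therefore gives the following, up to errors that vanish in probability:

- the density of the observation is $L(Y_1')L(Y_2')$;
- $N_i=M(Y_i')$ for $i=1,2$;
- $N_j=N_j'$, so $\hat\chi-\chi'\to0$ weakly.

Under $\mathbb P^0$ and given $\mathcal O'$, the pair $(Y_1',Y_2')$ is within $o(1)$ in total variation of two independent $\mathrm{Poi}(\nu[\chi'])$ processes.

Fix a continuous $\psi$, and let $b(\chi)$ be the right side of (3) at $\nu=\nu[\chi]$. This is a continuous function of $\chi$. By exchangeability and the facts above,
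$$\mathbb E\Big(\int\psi\,d\hat\chi-b(\hat\chi)\Big)^2=\mathbb E\prod_{i=1,2}\big(\psi(N_i)-b(\hat\chi)\big)+o(1)=\mathbb E^0\prod_{i=1,2}L(Y_i')\big(\psi(M(Y_i'))-b(\chi')\big)+o(1).$$
Given $\mathcal O'$, the two factors are asymptotically independent, each with mean $b(\chi')\big(1-\mathbb E_{\mathrm{Poi}(\nu[\chi'])}L\big)+o(1)$. This tends to zero because the mean of $\chi'$ does. Applying this to a countable dense family of $\psi$ proves the lemma. ∎

**Lemma 7.** *For small $q$ and every $\tau\in[0,1]$, every centered $\chi$ with $\chi=\mathcal B_r(\nu[\chi])$ satisfies $\mathcal G(\chi)\ge-(K-1)q^2/4-Cq^4$.*

*Proof.* On the relevant bounded range, $\Lambda(s)\ge cs^2$. So $\mathcal G(\chi)\ge c'\|R_2\|^2-Cq\|R_2\|$, which is nonnegative unless $\|R_2\|\le Cq$. We may therefore assume $\|R_2\|\le Cq$. Then $\nu=\nu[\chi]$ satisfies $\int|a|^2d\nu\le Cq$.

Let $\Psi(Y)=L(Y)M(Y)^{\otimes3}$ and $\varphi(t)=\mathbb E_{\mathrm{Poi}(t\nu)}\Psi$. A single point $a$ has $L=1$ and $M=a$. Thus
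$$\varphi(0)=0,\qquad\varphi'(0)=\int a^{\otimes3}d\nu=\tau\eta R_3,\qquad\varphi(1)=R_3,$$
and
$$\varphi''(t)=\mathbb E_{\mathrm{Poi}(t\nu)}\iint D_aD_{a'}\Psi\;d\nu(a)\,d\nu(a').$$

The function $(a,a')\mapsto D_aD_{a'}\Psi/L(Y)$ vanishes when $a=0$ or $a'=0$. Its derivatives up to order four are bounded on $(\eta\mathcal X)^2$, uniformly in $Y$, because $\ell_x$ is bounded away from zero on $\eta\mathcal X$. Expand it to first order in each variable. The linear terms integrate to zero because $\int a\,d\nu=0$, and the remainder is at most $C|a|^2|a'|^2$. Since $\mathbb EL=1$, we get $\|\varphi''(t)\|\le Cq^2$.

It follows that $(1-|\eta|)\|R_3\|\le Cq^2$. The cubic lower bound on $\Lambda$ now gives
$$\mathcal G(\chi)\ge\frac14\|R_2\|^2-\frac{|\eta|}{12}\|R_3\|^2-\frac q2\operatorname{tr}R_2-Cq^4\ge\frac14\|R_2-qI\|^2-\frac{(K-1)q^2}4-Cq^4.\qquad∎$$

### D.3 Completing the proof

The functional $\mathcal G$ is continuous on the compact space of probability measures on $\mathcal X$. Integrate (20) over $\tau$, and apply Lemmas 6 and 7, Fatou's lemma and (19). For a sufficiently small fixed $q$,
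$$\liminf_mF_m\ge\frac{(K-1)(\gamma-2)}{12}\,q^3-Cq^4>0.$$

Let $\Omega_m(\tau)=\mathbb E\big[\mathbb E[\langle x_1,x_2\rangle\mid G_\tau]^2\big]$. It is bounded, and it is nondecreasing in $\tau$ because edges can be deleted. The computation behind (20), without side observations or pins, gives
$$F_m\le C\int_0^1\Omega_m(\tau)\,d\tau+o(1)\le C\,\Omega_m(\lambda_*)+C(1-\lambda_*)+o(1)$$
for every $\lambda_*<1$. Taking $\lambda_*$ close enough to $1$ yields $\liminf_m\Omega_m(\lambda_*)>0$.

Finally, sample $x'$ from the posterior given $G_{\lambda_*}$. Then
$$\mathbb E\Big\|\frac1m\sum_ix_i'x_i^\top\Big\|^2=\Omega_m(\lambda_*)+o(1).$$
All the vectors are bounded. So for a uniformly random $l$, the vector $(\langle e_l,x_i'\rangle)_{i\le m}$, rescaled into $[-1,1]^m$, achieves weak recovery. ∎
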